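# A Short Regret Analysis of Projection-Free Online Methods with Stochastic Recursive Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the high-probability regret bounds of Xie, Shen, Zhang, Wang and Qian for the projection-free online methods ORGFW and MORGFW. Their proof controls every gradient estimate separately, using an auxiliary induction, a vector concentration inequality and a union bound. We give a short proof that needs none of these. On every sample path, the regret is at most an explicit term plus one real-valued martingale, so a single application of the scalar Azuma–Hoeffding inequality suffices. Both theorems follow for the same algorithms under the same assumptions, with smaller constants and no $\sqrt{\log T}$ factor in the leading term.

## 1 Introduction

We study smooth Online Convex Optimization over a compact convex set $\mathcal C\subseteq\mathbb R^d$. At time $t=1,\dots,T$, a learner commits to $\mathbf x_t\in\mathcal C$ and pays $f_t(\mathbf x_t)$. The losses are i.i.d. in the *stochastic setting* and arbitrary in the *adversarial setting*. Performance is measured by the regret against a fixed decision.

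Projection-free methods access $\mathcal C$ only through linear minimization. Xie et al. (2019) introduced two such methods with $\tilde O(\sqrt T)$ regret with high probability. ORGFW treats the stochastic setting with $O(1)$ stochastic gradients per round (their Theorem 1). MORGFW treats the adversarial setting with $O(T)$ per round, given suitable base learners (their Theorem 2).

Both theorems rest on a tail bound for each individual gradient error. To obtain it, Xie et al. expand the error into a triangular array weighted by products of momentum parameters. They bound the squared weights by induction and invoke the vector martingale inequality of Pinelis (1994). A union bound then makes all the estimates accurate at once.

The regret, however, involves only a weighted sum of the errors. We therefore bound each error on every sample path, add the bounds, and estimate a probability only at the end. Our contributions are the following.

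- We prove the ORGFW theorem with elementary telescoping sums and one scalar tail bound. Azuma–Hoeffding is the only result quoted without proof.
- The argument reduces the leading term from $\sqrt{T\log(T/\delta)}$ to $\sqrt{T\log(1/\delta)}$. It also shows that the assumption of bounded noise in the loss values can be dropped.
- The same two lemmas prove the MORGFW theorem. There the term that depends on the confidence level no longer grows with $T$.

**Table 1.** The two analyses, for failure probability $\delta\le1/2$. The last column omits problem constants and the regret of the base learners.

| Method | Analysis | Tail inequality | Events controlled | Leading term |
|---|---|---|---|---|
| ORGFW | Xie et al. | vector | $T+1$ | $\sqrt{T\log(T/\delta)}$ |
| ORGFW | **this work** | scalar | $1$ | $\sqrt{T\log(1/\delta)}$ |
| MORGFW | Xie et al. | vector | $T^2$ | $\sqrt{T\log(T/\delta)}$ |
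| MORGFW | **this work** | scalar | $1$ | $\sqrt T+\sqrt{\log(1/\delta)}$ |

## 2 Related Work

**Online projection-free methods.** Online Frank-Wolfe is due to Hazan and Kale (2012), and MORGFW builds on the Meta-Frank-Wolfe scheme of Chen et al. (2018). Our Lemma 2 is the standard Frank-Wolfe inequality with inexact gradients, as used by Mokhtari, Hassani and Karbasi (2018) and by Xie et al. We also follow Xie et al. in passing from expected to realized losses.

**Variance reduction.** The recursive estimator comes from Cutkosky and Orabona (2019). Zhang et al. (2019) analyze a closely related Frank-Wolfe method in expectation. For their method $\mu^2$-SGD, Dahan and Levy (2025) observe that momentum $1/(t+1)$ makes $t+1$ times the estimation error a martingale. Our identity (5) is that observation. Inserted into the proof of Xie et al., it would remove the induction but leave the vector inequality and the union bound. The general analysis of Luo et al. (2026) likewise bounds each error separately, through a vector Freedman inequality.

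**Pathwise inequalities.** Rakhlin and Sridharan (2017) use a regret bound for gradient descent to dominate the norm of a vector martingale by a constant plus a scalar martingale. Our inequality (6) has the same form. We derive it from the square-root potential for the online linear game of Abernethy et al. (2008). Related reductions appear in Cutkosky and Mehta (2021) and, with separate events for each iteration, in the Frank-Wolfe analysis of Sfyraki and Wang (2025).

These ingredients are therefore known. Our contribution is to combine them before taking any probability, so that the theorems no longer need a concentration bound for the gradient estimator.

## 3 Notation and Preliminaries

**Notation.** Vectors are bold and $\|\cdot\|$ is the Euclidean norm. We fix $\delta\in(0,1)$ and write $\lambda=\sqrt{2\log(1/\delta)}$.

In both settings the regret is

$$\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x^*)\big).$$

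In the stochastic setting it is denoted by $\mathcal{SR}_T$, and $\mathbf x^*$ minimizes $\bar f=\mathbb E f_t$ over $\mathcal C$. In the adversarial setting it is denoted by $\mathcal R_T$, and $\mathbf x^*$ minimizes $\sum_t f_t$ over $\mathcal C$.

Given a filtration, a **martingale sum of size $a$** is a finite sum $\sum_jY_j$ of real martingale differences with $|Y_j|\le b_j$, where the $b_j$ are constants and $(\sum_jb_j^2)^{1/2}\le a$. The triangle inequality for the vectors $(b_j)$ shows that **sizes add**. That is, if $N_i$ has size $a_i$ for a common filtration and $w_i\ge0$ are constants, then $\sum_iw_iN_i$ has size $\sum_iw_ia_i$.

## 4 Recursive Gradient-Based Frank-Wolfe

We recall the two methods with the parameters of the original theorems: step size and momentum both equal $1/(k+1)$. Given $\mathbf x_1\in\mathcal C$, gradient maps $\mathbf g_k$ and points $\mathbf v_k\in\mathcal C$, both methods use the recursion

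$$\mathbf d_1=\mathbf g_1(\mathbf x_1),\qquad \mathbf d_k=\mathbf g_k(\mathbf x_k)+\frac{k}{k+1}\big(\mathbf d_{k-1}-\mathbf g_k(\mathbf x_{k-1})\big)\quad(k\ge2),\tag{1}$$

$$\mathbf x_{k+1}=\mathbf x_k+\frac{\mathbf v_k-\mathbf x_k}{k+1}.\tag{2}$$

### 4.1 Algorithm in the Stochastic Setting

ORGFW performs one step of the recursion per round. After playing $\mathbf x_t$, it takes $\mathbf g_t=\nabla F_t(\cdot,\xi_t)$, a stochastic gradient of $f_t$ with a fresh sample $\xi_t$. It then chooses $\mathbf v_t\in\operatorname{argmin}_{\mathbf v\in\mathcal C}\langle\mathbf d_t,\mathbf v\rangle$.

### 4.2 Algorithm in the Adversarial Setting

MORGFW keeps $K=T$ online linear optimization algorithms $\mathcal E^{(1)},\dots,\mathcal E^{(K)}$ and a fixed starting point $\mathbf x_0\in\mathcal C$. Round $t$ has three steps.

1. Let $\mathbf v_t^{(k)}$ be the current decision of $\mathcal E^{(k)}$. Run (2) from $\mathbf x_t^{(1)}=\mathbf x_0$, and play $\mathbf x_t=\mathbf x_t^{(K+1)}$.
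2. Draw fresh samples $\xi_t^{(1)},\dots,\xi_t^{(K)}$. Compute $\mathbf d_t^{(k)}$ along the points $\mathbf x_t^{(k)}$ by (1), with $\mathbf g_k=\nabla F_t(\cdot,\xi_t^{(k)})$.
3. Pass the linear loss $\langle\mathbf d_t^{(k)},\cdot\rangle$ to $\mathcal E^{(k)}$.

## 5 Regret Analysis

This section states the results, and the Appendix proves them in full. The assumptions are those of Xie et al., with the same numbering.

**Assumption 1.** The set $\mathcal C$ is compact and convex, with diameter $D$.

**Assumption 2.** Each map $\nabla F_t(\cdot,\xi)$ is $L$-Lipschitz on $\mathcal C$, and $\mathbb E_\xi\nabla F_t(\mathbf x,\xi)=\nabla f_t(\mathbf x)$.

To treat both methods together, call (1)–(2) a **run on $f$ with noise level $\sigma$** if the following hold for a filtration $(\mathcal F_k)_{k\ge0}$. The convex function $f$ and the point $\mathbf x_1$ are $\mathcal F_0$-measurable. The pair $(\mathbf g_k,\mathbf v_k)$ is $\mathcal F_k$-measurable. Each $\mathbf g_k$ is $L$-Lipschitz and satisfies

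$$\mathbb E[\mathbf g_k(\mathbf x)\mid\mathcal F_{k-1}]=\nabla f(\mathbf x),\qquad\|\mathbf g_k(\mathbf x)-\nabla f(\mathbf x)\|\le\sigma\qquad(\mathbf x\in\mathcal C).$$

In a run, $\nabla f$ is $L$-Lipschitz and $\mathbf x_k$ is $\mathcal F_{k-1}$-measurable. We write $\boldsymbol\epsilon_k=\mathbf d_k-\nabla f(\mathbf x_k)$ for the gradient error.

### 5.1 Analysis of ORGFW

**Assumption 3.** Almost surely, for all $t$ and all $\mathbf x\in\mathcal C$:

- (a) $\|\nabla F_t(\mathbf x,\xi_t)-\nabla\bar f(\mathbf x)\|\le\sigma$;
- (b) $|f_t(\mathbf x)-\bar f(\mathbf x)|\le M$.

For convex $\bar f$, ORGFW is a run on $\bar f$, with $\mathcal F_t$ generated by $f_1,\xi_1,\dots,f_t,\xi_t$. The next lemma takes the place of the gradient concentration bound.

**Lemma 1.** *In a run with noise level $\sigma$, for each $k\ge1$ there is a martingale sum $N_k$ of size $1$ such that, almost surely,*

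$$\|\boldsymbol\epsilon_k\|\le\frac{2(LD+\sigma)}{\sqrt k}\,(1+N_k).$$

These inequalities have no failure probability, so adding them requires no union bound. This gives the main theorem.

**Theorem 1 (Stochastic setting).** *Let $\bar f$ be convex and let Assumptions 1–3 hold. Put $B=LD^2+\sigma D$ and*

$$A_T=(\log T+1)\big(\bar f(\mathbf x_1)-\bar f(\mathbf x^*)\big)+\frac{LD^2(\log T+1)^2}{2}.$$

*With probability at least $1-\delta$, ORGFW satisfies*

$$\mathcal{SR}_T\le A_T+8B\sqrt T+(8B+2M)\sqrt{2T\log(1/\delta)}.\tag{3}$$

*Without Assumption 3(b), the bound holds with $\sigma D$ in place of $2M$.*

Both $1$ and $\lambda$ are at most $\sqrt{2\log(8T/\delta)}$. Hence (3) implies, for every $T\ge1$ and $\delta\in(0,1)$,

$$\mathcal{SR}_T\le A_T+(16LD^2+16\sigma D+4M)\sqrt{2T\log(8T/\delta)},$$

which is Theorem 1 of Xie et al. Their guarantee for convex stochastic optimization improves in the same way.

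**Corollary 1 (Convex stochastic optimization).** *Let $\bar f$ be convex, let Assumptions 1, 2 and 3(a) hold, and set $\hat{\mathbf x}=\frac1T\sum_{t=1}^T\mathbf x_t$. With probability at least $1-\delta$,*

$$\bar f(\hat{\mathbf x})-\bar f(\mathbf x^*)\le\frac{A_T}{T}+\frac{8B(1+\lambda)}{\sqrt T}.$$

### 5.2 Analysis of MORGFW

**Assumption 4.** Almost surely, $\|\nabla F_t(\mathbf x,\xi)-\nabla f_t(\mathbf x)\|\le\hat\sigma$ for all $t$ and all $\mathbf x\in\mathcal C$.

**Theorem 2 (Adversarial setting).** *Let every $f_t$ be convex and let Assumptions 1, 2 and 4 hold. Let $\mathcal R_T^{\mathcal E}\ge0$ bound the regret of each base algorithm. Put $\hat B=LD^2+\hat\sigma D$ and $Q=\max_t\{f_t(\mathbf x_0)-f_t(\mathbf x^*)\}$. With probability at least $1-\delta$, MORGFW satisfies*

$$\mathcal R_T\le4\hat B\Big(\sqrt T+\sqrt{2\log(1/\delta)}\Big)+\frac{LD^2}{2}\log(T+1)+Q+\mathcal R_T^{\mathcal E}.\tag{4}$$

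Term by term, (4) is at most

$$16\hat B\sqrt{2T\log(4T^2/\delta)}+2LD^2\log(T+1)+Q+\mathcal R_T^{\mathcal E},$$

the bound in Theorem 2 of Xie et al. The confidence term in (4) is independent of $T$ because the fluctuations of different rounds partly cancel inside the single martingale.

## 6 Conclusion

The regret theorems for ORGFW and MORGFW each follow from a pathwise inequality and one scalar tail bound. Postponing the probabilistic step shortens the proofs and sharpens their conclusions. We have not revisited the separate nonconvex proposition of Xie et al., which uses different step sizes.

## References

- Abernethy, J.; Bartlett, P. L.; Rakhlin, A.; and Tewari, A. 2008. Optimal strategies and minimax lower bounds for online convex games. *COLT*.
- Azuma, K. 1967. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19:357–367.
- Chen, L.; Harshaw, C.; Hassani, H.; and Karbasi, A. 2018. Projection-free online optimization with stochastic gradient: From convexity to submodularity. *ICML*. arXiv:1802.08183.
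- Cutkosky, A., and Mehta, H. 2021. High-probability bounds for non-convex stochastic optimization with heavy tails. *NeurIPS*.
- Cutkosky, A., and Orabona, F. 2019. Momentum-based variance reduction in non-convex SGD. *NeurIPS*. arXiv:1905.10018.
- Dahan, T., and Levy, K. Y. 2025. Do stochastic, feel noiseless: Stable stochastic optimization via a double momentum mechanism. *ICLR*. arXiv:2304.04172.
- Hazan, E., and Kale, S. 2012. Projection-free online learning. *ICML*.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58:13–30.
- Luo, Z.; Upadhyay, A.; Sahin, M. B.; Moon, S. B.; Makur, A.; and Hashemi, A. 2026. Unified high-probability analysis of stochastic variance-reduced estimation. arXiv:2605.15388.
- Mokhtari, A.; Hassani, H.; and Karbasi, A. 2018. Stochastic conditional gradient methods: From convex minimization to submodular maximization. arXiv:1804.09554.
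- Pinelis, I. 1994. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22:1679–1706.
- Rakhlin, A., and Sridharan, K. 2017. On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*. arXiv:1510.03925.
- Sfyraki, M.-E., and Wang, J.-K. 2025. Lions and Muons: Optimization via stochastic Frank-Wolfe under heavy-tailed noise. arXiv:2506.04192.
- Xie, J.; Shen, Z.; Zhang, C.; Wang, B.; and Qian, H. 2019. Efficient projection-free online methods with stochastic recursive gradient. arXiv:1910.09396.
- Zhang, M.; Shen, Z.; Mokhtari, A.; Hassani, H.; and Karbasi, A. 2019. One sample stochastic Frank-Wolfe. arXiv:1910.04322.

## Appendix A: Deferred Proofs

We use the bound $\sum_{k=1}^nk^{-1/2}\le2\sqrt n$ and the scalar Azuma–Hoeffding inequality, stated in the terminology of Section 3.

**Proposition 1 (Hoeffding 1963; Azuma 1967).** *A martingale sum of size $a$ exceeds $a\sqrt{2\log(1/\delta)}$ with probability at most $\delta$.*

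### A.1 Proof of Lemma 1

Put $c=2(LD+\sigma)$ and $\mathbf n_j=\mathbf g_j-\nabla f$. Let $\mathbf s_0=\mathbf 0$, $\mathbf s_j=(j+1)\boldsymbol\epsilon_j$ and $\mathbf z_j=\mathbf s_j-\mathbf s_{j-1}$. Then $\mathbf z_1=2\mathbf n_1(\mathbf x_1)$, and multiplying (1) by $j+1$ gives

$$\mathbf z_j=\mathbf n_j(\mathbf x_j)+j\big(\mathbf n_j(\mathbf x_j)-\mathbf n_j(\mathbf x_{j-1})\big)\qquad(j\ge2).\tag{5}$$

The evaluation points are $\mathcal F_{j-1}$-measurable, so $\mathbb E[\mathbf z_j\mid\mathcal F_{j-1}]=\mathbf 0$. The map $\mathbf n_j$ is bounded by $\sigma$ and is $2L$-Lipschitz, and $j\|\mathbf x_j-\mathbf x_{j-1}\|\le D$ by (2). Hence $\|\mathbf z_j\|\le c$ for all $j\ge1$. If $c=0$, the errors vanish, so assume $c>0$.

Fix $k$ and set $r_j=\sqrt{\|\mathbf s_j\|^2+(k-j)c^2}$ for $0\le j\le k$. For $1\le j\le k$ we have $r_{j-1}>0$ and

$$2r_{j-1}(r_j-r_{j-1})\le r_j^2-r_{j-1}^2=2\langle\mathbf s_{j-1},\mathbf z_j\rangle+\|\mathbf z_j\|^2-c^2\le2\langle\mathbf s_{j-1},\mathbf z_j\rangle.$$

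Divide by $2r_{j-1}$ and sum over $j$. Since $r_0=c\sqrt k$ and $r_k=\|\mathbf s_k\|$,

$$k\|\boldsymbol\epsilon_k\|\le\|\mathbf s_k\|\le c\sqrt k+\sum_{j=1}^k\Big\langle\frac{\mathbf s_{j-1}}{r_{j-1}},\mathbf z_j\Big\rangle.\tag{6}$$

Each vector $\mathbf s_{j-1}/r_{j-1}$ is $\mathcal F_{j-1}$-measurable and has norm at most $1$. The last sum is therefore a martingale sum of size $c\sqrt k$. Write it as $c\sqrt k\,N_k$ and divide (6) by $k$. ∎

### A.2 Proof of Theorem 1

We first record the deterministic Frank-Wolfe inequality.

**Lemma 2.** *In a run on $f$, let $\mathbf u\in\mathcal C$ and $h_k=f(\mathbf x_k)-f(\mathbf u)$. For every $n\ge1$,*

$$nh_n\le h_1+\frac{LD^2}{2}\log n+\sum_{k=1}^{n-1}\Big(\langle\mathbf d_k,\mathbf v_k-\mathbf u\rangle+D\|\boldsymbol\epsilon_k\|\Big).$$

*Proof.* Smoothness, followed by the convexity bound $\langle\nabla f(\mathbf x_k),\mathbf u-\mathbf x_k\rangle\le-h_k$, gives

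$$\begin{aligned}(k+1)h_{k+1}&\le(k+1)h_k+\langle\nabla f(\mathbf x_k),\mathbf v_k-\mathbf x_k\rangle+\frac{LD^2}{2(k+1)}\\&\le kh_k+\langle\mathbf d_k-\boldsymbol\epsilon_k,\mathbf v_k-\mathbf u\rangle+\frac{LD^2}{2(k+1)}.\end{aligned}$$

Use $\|\mathbf v_k-\mathbf u\|\le D$ and sum over $k<n$. ∎

*Proof of Theorem 1.* Take $f=\bar f$ and $\mathbf u=\mathbf x^*$ in Lemma 2. Then $h_1\ge0$, and the choice of $\mathbf v_k$ gives $\langle\mathbf d_k,\mathbf v_k-\mathbf x^*\rangle\le0$. Set $n=t$, divide by $t$, sum over $t$ and insert Lemma 1:

$$\sum_{t=1}^Th_t\le A_T+2B\sum_{t=1}^T\sum_{k=1}^{t-1}\frac{1+N_k}{t\sqrt k}.$$

The coefficients $1/(t\sqrt k)$ total at most $\sum_{t\le T}2/\sqrt t\le4\sqrt T$. Since sizes add,

$$\sum_{t=1}^Th_t\le A_T+8B\sqrt T+N,\tag{7}$$

where $N$ is a martingale sum of size $8B\sqrt T$.

Next, $\mathcal{SR}_T=\sum_th_t+\sum_tm_t$, where

$$m_t=(f_t-\bar f)(\mathbf x_t)-(f_t-\bar f)(\mathbf x^*).$$

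The $m_t$ are martingale differences for the same filtration, and $|m_t|\le2M$. Thus $N+\sum_tm_t$ has size $(8B+2M)\sqrt T$, and Proposition 1 gives (3).

For the last claim, average Assumption 3(a) over $\xi_t$. This shows that $f_t-\bar f$ is $\sigma$-Lipschitz on $\mathcal C$, so $|m_t|\le\sigma D$ without Assumption 3(b). ∎

### A.3 Proof of Corollary 1

Convexity gives $\bar f(\hat{\mathbf x})-\bar f(\mathbf x^*)\le\frac1T\sum_th_t$. Apply Proposition 1 to $N$ in (7), which was derived without Assumption 3(b). ∎

### A.4 Proof of Theorem 2

List the $TK$ samples in the order they are drawn. Let $\mathcal F_i$ contain everything determined before sample $i+1$ is drawn, and let $\mathcal F_{TK}$ contain the whole history. Round $t$ is then a run on $f_t$ with noise level $\hat\sigma$, for the filtration $(\mathcal F_{(t-1)K+k})_{k=0}^K$.

Apply Lemma 2 to this run with $n=K+1=T+1$ and $\mathbf u=\mathbf x^*$, and divide by $T+1$. The lemma is deterministic, so $\mathbf x^*$ may depend on the whole history. Bound the errors by Lemma 1, using $\frac1{T+1}\sum_{k\le T}k^{-1/2}\le2/\sqrt T$. This gives

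$$\begin{aligned}f_t(\mathbf x_t)-f_t(\mathbf x^*)\le{}&\frac1{T+1}\Big(Q+\frac{LD^2}{2}\log(T+1)+\sum_{k=1}^T\langle\mathbf d_t^{(k)},\mathbf v_t^{(k)}-\mathbf x^*\rangle\Big)\\&+\frac{4\hat B}{\sqrt T}+N^{(t)},\end{aligned}$$

where $N^{(t)}$ is a martingale sum of size $4\hat B/\sqrt T$, indexed by the samples of round $t$.

For each $k$, the guarantee of $\mathcal E^{(k)}$ gives $\sum_t\langle\mathbf d_t^{(k)},\mathbf v_t^{(k)}-\mathbf x^*\rangle\le\mathcal R_T^{\mathcal E}$. Also $Q\ge0$, by the optimality of $\mathbf x^*$. Summing over $t$ therefore yields

$$\mathcal R_T\le Q+\frac{LD^2}{2}\log(T+1)+\mathcal R_T^{\mathcal E}+4\hat B\sqrt T+\sum_{t=1}^TN^{(t)}.$$

The sums $N^{(t)}$ occupy disjoint blocks of indices in one filtration, so their squared sizes add. Hence $\sum_tN^{(t)}$ has size $4\hat B$, and Proposition 1 gives (4). ∎
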